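# Tight Clique Complexity of Approximate Shapley Peak Pricing for Continuous Games with Learning Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing a peak-demand charge by the Shapley value recovers the charge exactly and induces a convex potential game that the players can solve by bandit learning. For tractability, the Shapley formula is truncated to a list of coalitions, called cliques. We ask how long this list must be once the players optimize against it. For fixed loads, a number of cliques independent of the number $N$ of players suffices. In contrast, under any list of $m$ cliques, at least $N-m$ players pay nothing at the equilibrium of a simple load-shifting game. For large populations and $T$ time slots, we prove that $\Theta(NT/\varepsilon)$ cliques are necessary and sufficient to recover the charge within relative error $\varepsilon$ in every game. We also show that, after a small random perturbation of the energy prices, $O(\sqrt N\log T/\varepsilon^2)$ sampled cliques bring each equilibrium bill within $\varepsilon$ of its Shapley share in expectation. The order $\sqrt N$ is optimal for this sampling scheme.

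## I. INTRODUCTION

An aggregator of buildings pays for the peak of their total load and has to pass this charge on to them. The Shapley value is a natural rule for doing so. Its shares add up to the charge, and the resulting game has a convex potential, so the buildings can reach equilibrium from their own bills alone. Its drawback is that it involves all $2^N-1$ coalitions.

Huang and Hu [1] test their delayed bandit algorithm on such a game. Following the mechanism of [2], they keep only the Shapley terms of a few cliques: six, for twenty buildings. The truncated game still has a convex potential, which is what learning requires. They do not examine whether the bills at the learned equilibrium still pay for the peak.

There is a specific reason for doubt. If two time slots tie for the peak of a clique, a member that uses only one of them has zero marginal contribution. Ties are rare when loads are chosen without regard to the cliques. However, they are exactly the kinks of the potential, and minimizers tend to lie on kinks. Learning can therefore overfit the clique list even if no building ever sees it. This paper determines how many cliques are needed to prevent that.

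*Related Work:* Bandit learning in monotone games was studied in [3], and with delays in [4], [1]. The potential of the Shapley value is due to Hart and Mas-Colell [5], and Gopalakrishnan et al. [6] characterized the sharing rules that guarantee pure equilibria. Strategic responses to coincident-peak pricing were recently examined in [7].

Sampling guarantees for the Shapley value, such as [8], [9], concern a cost function that is fixed before sampling. Two works on strategic players are closest to ours. Feldotto et al. [10] compute approximate equilibria of Shapley congestion games, but they draw fresh samples at each step, so there is no fixed list to adapt to. Greco and Scarcello [11] use sampled coalitions in an allocation mechanism with verification and restore budget balance by normalization. Dimension-dependent bounds for sampled subgradients appear in [12]. We know of no earlier bounds on the number of cliques needed for budget balance at equilibrium.

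Our proofs borrow vertex rounding [13] and the removal of leading eigenvectors [14] from discrepancy theory, as well as sample compression [15] and the small-ball method [16]. The price perturbation is the objective perturbation of differential privacy [17], [18]. Passing from total-variation stability to generalization follows the approach of [19].

*Contributions:* First, we exhibit a load-shifting game in which any list of $m$ weighted cliques leaves at least $N-m$ buildings with a zero bill. Second, we show that the least number of cliques that balances the budget in every game is $\Theta(NT/\varepsilon)$, once $N$ exceeds a fixed power of $T/\varepsilon$. The lower bound covers arbitrary cliques and positive weights. The bounds match without logarithmic factors, and the dependence on accuracy is $1/\varepsilon$ rather than the Monte Carlo rate $1/\varepsilon^2$. Third, for a game fixed in advance, we show that random price perturbation lowers the dependence on the population from $N$ to $\sqrt N$, and that this order is sharp for sampled cliques.

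*Basic Notations:* For $z\in\mathbb R^N$ and a set $S$, let $z(S):=\sum_{i\in S}z_i$. We write $u^+:=\max\{u,0\}$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. The random set $S_p$ contains each building independently with probability $p$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. SETUP AND PRELIMINARIES

### A. Problem Setup

The buildings are indexed by $\mathcal N=\{1,\dots,N\}$, and there are $T\ge2$ slots. Building $i$ has load $x^i\in\mathbb R^T_+$, and $x_t\in\mathbb R_+^N$ collects the loads in slot $t$. Define

$$V(S,x):=\max_t x_t(S),\qquad \Delta^i(S,x):=V(S,x)-V(S\setminus\{i\},x),$$

together with $\Delta:=\sum_i\Delta^i$ and $V(x):=V(\mathcal N,x)$. A slot attaining $V(S,x)$ is a *peak slot* of $S$. For $i\in S$,

$$\Delta^i(S,x)=\min_t\{x^i_t+V(S,x)-x_t(S)\}.\tag{1}$$

Hence $0\le\Delta^i(S,x)\le x^i_t$ for every peak slot $t$, and $\Delta(S,x)\le V(S,x)$.

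A *design* consists of cliques $S_1,\dots,S_m\subseteq\mathcal N$ and weights $w_j>0$. It defines the bills, the revenue and the tariff potential:

$$R^i(x):=\sum_jw_j\Delta^i(S_j,x),\qquad R:=\sum_iR^i,\qquad P(x):=\sum_jw_jV(S_j,x).$$

Note that $R^i(x)=P(x)-P(0;x^{-i})$. Let $\bar w_i:=\sum_{j:\,i\in S_j}w_j$. Taking all nonempty sets, with weights $(|S|-1)!\,(N-|S|)!/N!$, gives the Shapley shares $\mathrm{Sh}^i(x)$, which sum to $V(x)$. The tariff of [1] keeps a subfamily of these terms, so it has $\bar w_i\le1$.

Building $i$ minimizes $Q^i(x^i)+R^i(x)$ over $\mathcal X^i$. Here $Q^i$ includes the energy cost, and the demand price is normalized to one.

**Assumption 1.** Each $\mathcal X^i\subset\mathbb R^T_+$ is nonempty, compact and convex, and each $Q^i$ is convex and continuously differentiable.

**Definition 1.** (Equilibrium) An equilibrium is a minimizer $x_*$ of $\Phi:=\sum_iQ^i+P$ over $\mathcal X:=\prod_i\mathcal X^i$.

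This is the outcome that learning selects. In [1], the maximum is replaced by $C^{-1}\log\sum_t\exp(Cx_t(S))$ with $C$ large. The Nash equilibria of the smoothed game are the minimizers of its convex potential, and its pseudo-gradient is pseudo-monotone plus. Smoothing changes $V$ by at most $C^{-1}\log T$. So whenever $x_*$ is unique, the smoothed equilibria and their bills tend to $x_*$ and $R^i(x_*)$ as $C\to\infty$.

**Definition 2.** (Balance) A design is $\varepsilon$-balanced if $|R(x)-V(x)|\le\varepsilon V(x)$ for all $x\ge0$. The least size of such a design is denoted by $m_\star(N,T,\varepsilon)$.

It is equivalent to require balance at the equilibrium of every game. Indeed, given $\bar x$ and $g\in\partial P(\bar x)$, the costs $Q^i=\|x^i-\bar x^i\|_2^2-\langle g^i,x^i\rangle$ on large boxes make $\bar x$ the unique equilibrium. Rescaling the bills by $V(x)/R(x)$ is no remedy, since $R(x)$ can vanish and the rescaled game need not have a potential.

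### B. Setup for Sampled Cliques

Owen's formula [20] reads $\mathrm{Sh}^i(x)=\int_0^1\mathbb E[\Delta^i(S_p,x)]\,dp/p$. For $0<a\le1/4$, the *$(m,a)$-sampled design* draws, independently for $j=1,\dots,m$,

$$p_j\sim\mathrm{Unif}[a,1-a],\qquad S_j\sim S_{p_j},\qquad w_j=\frac{1-2a}{mp_j}.$$

We write $\bar R^i$, $\bar R$ and $\bar P$ for expectations over the design at a fixed profile. Owen's integrand lies in $[0,\|x^i\|_\infty]$, and $\sum_i\|x^i\|_\infty\le TV(x)$. Therefore

$$0\le \mathrm{Sh}^i(x)-\bar R^i(x)\le2a\|x^i\|_\infty,\qquad |\bar R(x)-V(x)|\le2aTV(x).\tag{2}$$

For fixed $x$, the variance of $R(x)$ is at most $V(x)^2/(am)$. The number of cliques needed for fixed loads thus does not depend on $N$.

### C. Anti-Concentration and Contraction

We use two known results. The first is a special case of the Kolmogorov–Rogozin inequality.

**Lemma 1** ([21]). There is an absolute constant $c_0$ such that, if $p\in[a,1-a]$ and at least $n$ entries of $z$ have modulus at least $h>0$, then $\mathbb P(|z(S_p)|\le h)\le c_0/\sqrt{an}$.

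**Lemma 2** ([22]). Let $f_j:\mathbb R^T\to\mathbb R$ be $L$-Lipschitz in the Euclidean norm, and let $v_j(x)\in\mathbb R^T$. For independent uniform signs $\sigma_j$ and $\sigma_{jt}$,

$$\mathbb E\sup_x\sum_j\sigma_jf_j(v_j(x))\le\sqrt2L\,\mathbb E\sup_x\sum_{j,t}\sigma_{jt}v_{j,t}(x).$$

## III. BUDGET BALANCE WITH LEARNING PLAYERS

### A. Free Riding at Equilibrium

In the *load-shifting game*, each building spreads one unit of energy over the slots. Thus $\mathcal X^i$ is the unit simplex, and $Q^i(x^i)=\lambda\langle c^i,x^i\rangle$ expresses a preference of strength $\lambda$. The following result is proved in Appendix A.

**Theorem 1.** Fix any design with $m$ cliques. For almost every $c$ and all sufficiently small $\lambda>0$, the load-shifting game has a unique equilibrium $x_*$, at which at least $N-m$ buildings pay nothing. Moreover,

$$R(x_*)\le\frac mN\,\big(\max_i\bar w_i\big)\,V(x_*).$$

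Drawing the cliques secretly does not help. If the design is random and $c$ is drawn independently from a density, then $\lambda$ can be fixed beforehand so that the conclusion holds with probability arbitrarily close to one. With twenty buildings and six cliques, at least fourteen buildings ride free in this game.

### B. The Number of Cliques Needed for Balance

Our main result determines $m_\star$ up to an absolute constant.

**Theorem 2.** There are absolute constants $c_1,\varepsilon_0>0$ such that, for all $T\ge2$, $0<\varepsilon\le\varepsilon_0$ and $N\ge(T/\varepsilon)^{200}$,

$$c_1\frac{NT}{\varepsilon}\le m_\star(N,T,\varepsilon)\le\Big\lceil\frac{3NT}{\varepsilon}\Big\rceil.$$

The sampled design with $m=\lceil3NT/\varepsilon\rceil$ and $a=(\varepsilon/T)^2$ is $\varepsilon$-balanced with probability $1-O(N^{-1/10})$.

The theorem concerns large populations, and we have not optimized the exponent 200. The idea behind the rate is that a profile has $NT$ degrees of freedom, each tie uses one of them, and each tie removes about a $1/m$ share of the revenue.

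Appendix B proves the upper bound by showing that all other forms of overfitting are negligible. Appendix C proves the lower bound. One pair of slots can tie on the order of $N$ cliques. To gain the factor $T$, we show that balance forces the cliques to be spread out, which lets us steer different groups of cliques toward different pairs of slots.

### C. Sampled Cliques with Price Perturbation

Suppose now that the aggregator also draws independent prices $\xi^i_t\sim N(0,\sigma^2)$ once, and charges

$$\tilde R^i(x):=R^i(x)+\langle\xi^i,x^i\rangle.$$

The potential $\Phi+\langle\xi,\cdot\rangle$ is still convex. For $\sigma>0$ its minimizer is a.s. unique, because every minimizer is a supergradient of the optimal value, which is concave in $\xi$ and hence differentiable almost everywhere. The next lemma shows that one clique has little effect on the law of this minimizer, despite the kinks.

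**Lemma 3.** Fix a game and a design. Removing a clique $S$ of weight $w$ changes the law of the perturbed equilibrium by at most $2w\sqrt{|S|\log(2T)}/\sigma$ in total variation.

**Theorem 3.** Let a game satisfying Assumption 1, with $\|x^i\|_1\le1$ on each $\mathcal X^i$, be fixed before $\xi$ and the $(m,a)$-sampled design are drawn independently. Let $1/N\le a\le1/4$, and let $x_*$ be the perturbed equilibrium.

(i) For every $\sigma>0$ and every building $i$,

$$\mathbb E\big|\tilde R^i(x_*)-\mathrm{Sh}^i(x_*)\big|\le2a+O\Big(\sqrt{\log T}\,\Big(\sigma+\frac{\sqrt N}{\sigma m}\Big)\Big).$$

(ii) For $T=2$ and each $N$ divisible by four, there is such a game with the following property. If $N\to\infty$ and $m=o(\sqrt N)$, then, for any choices of $a$ and of $\sigma\in[0,1]$,

$$\max_i\mathbb E\big[\mathrm{Sh}^i(x_*)-\tilde R^i(x_*)\big]\ge\tfrac14-o(1).$$

For $4/N\le\varepsilon\le1$, take $a=\varepsilon/4$ and $\sigma^2=\sqrt N/m$ in (i). Then $O(\sqrt N\log T/\varepsilon^2)$ cliques give an expected error of at most $\varepsilon$ in each bill, and at most $\varepsilon N$ in the budget. No strong convexity is needed. By Theorem 1, no unperturbed design with $o(N)$ cliques has this guarantee on the bills for $\varepsilon<1/T$. Lemma 3 and Theorem 3 are proved in Appendix D.

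## IV. AN ILLUSTRATIVE EXAMPLE

The following instance can be solved exactly. It shows that free riding does not require very weak preferences.

Place $N=n^2$ buildings on a square grid with $n$ even. Let the cliques be the rows and the columns, each of weight $1/2$. Each building splits one unit between two slots. With $u_i:=x^i_1$, its private cost is $c_iu_i$, where the $c_i$ are independent and uniform on $[-\lambda,\lambda]$, and $0<\lambda<1/6$.

Suppose first that each building ignores the tariff and uses its preferred slot. Its marginal contribution to each of its cliques is then one or zero with equal probability. The expected revenue is $N/2$ and the expected peak is $N/2+O(\sqrt N)$, so the tariff appears well calibrated.

At equilibrium, the buildings minimize $\sum_ic_iu_i+\frac12\sum_j|u(S_j)-n/2|$. Let $u_*$ minimize $\sum_ic_iu_i$ over $[0,1]^N$ subject to all row and column sums being $n/2$. This transportation problem a.s. has a unique solution, which is integral. Let $\alpha_r$ and $\beta_l$ be its row and column multipliers.

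If $\beta_l-\beta_{l'}>2\lambda$, complementary slackness makes column $l'$ dominate column $l$. Their sums agree, so they are equal. If the range of $\beta$ exceeded $4\lambda$, all columns would therefore be equal, which contradicts the row sums. We may thus shift the multipliers so that $|\beta_l|\le2\lambda$. Each row contains a zero and a one, so $|\alpha_r|\le3\lambda<1/2$.

All multipliers are smaller in modulus than the penalty weight, so $u_*$ is the unique equilibrium. Every clique is tied, and every building uses one slot. By (1), the revenue is zero, although the peak is $N/2$.

## V. CONCLUSION

Truncating the Shapley value preserves the convergence of learning, but learning can remove all of the revenue. For large populations, balance in every game takes $\Theta(NT/\varepsilon)$ cliques. With perturbed prices, the number of sampled cliques needed for a fixed game grows as $\sqrt N$. It remains open to determine $m_\star$ when $N$ is small relative to $T/\varepsilon$, and to decide whether another distribution of cliques can beat $\sqrt N$. Our lower bounds use general convex load sets, and particular thermal dynamics may admit smaller designs.

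## APPENDIX

### A. Proof of Theorem 1

Every feasible $x$ has $V(S,x)\ge|S|/T$, with equality exactly when all slots are peak slots of $S$. The flat profile gives equality for all $S$. Hence the minimizers of $P$ form the polytope

$$K=\{x\in\mathcal X:\ x_t(S_j)=|S_j|/T\ \text{ for all }j,t\}.$$

Since $P$ is polyhedral, Hoffman's error bound [23] gives $\kappa>0$ with $P(x)-\min_{\mathcal X}P\ge\kappa\operatorname{dist}(x,K)$ on $\mathcal X$. If $\lambda\|c\|_2<\kappa$, projecting any $x\notin K$ onto $K$ strictly decreases $\Phi$. The equilibria are then the minimizers of $\langle c,\cdot\rangle$ on $K$. For almost every $c$ there is only one, and it is a vertex $x_*$.

Suppose more than $m$ buildings have positive load in every slot. Then some nonzero $z$ supported on them satisfies $z(S_j)=0$ for all $j$. Moving a small multiple of $\pm z$ from slot 1 to slot 2 stays in $K$, which is impossible at a vertex.

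On $K$, (1) gives $R^i=\bar w_i\min_tx^i_t\le\bar w_i/T$. So at most $m$ bills are positive. The revenue bound follows from $V(x_*)\ge N/T$. ∎

### B. The Upper Bound in Theorem 2

In Appendices B and C, let $\mu:=\varepsilon/T$. Then $T\le1/\mu$ and $N\ge\mu^{-200}$. We take $\varepsilon_0$ small enough that each $O(\mu^2)$ term is a negligible fraction of $\varepsilon$. In this appendix, set

$$a=\mu^2,\quad n=\lceil\mu^{-14}\rceil,\quad\theta=\mu^{19},\quad h=\mu^{72},\quad d=NT+T^2,\quad q=\frac{c_0}{\sqrt{an}}=O(\mu^6).$$

**Lemma B.1.** Let $H(x):=\sum_jw_j(V(S_j,x)-p_j)^+$, with mean $\bar H(x)$. With probability $1-O(N^{-1/10})$, both $|P-\bar P|$ and $|H-\bar H|$ are at most $\mu^{74}$ on $\{x\ge0:V(x)\le2\}$.

*Proof.* Each summand of $\pm P$ or $\pm H$ is a $1/(am)$-Lipschitz function of $(x_t(S_j))_t$. Each of the four one-sided suprema of the deviations is nonnegative, as $x=0$ shows. Since $\|x_t\|_1\le2$, symmetrization and Lemma 2 bound its mean by

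$$\frac{4\sqrt2}{am}\sum_t\mathbb E\max_i\Big|\sum_{j:\,i\in S_j}\sigma_{jt}\Big|=O\Big(\frac Ta\sqrt{\frac{\log N}m}\Big).$$

By Markov's inequality, the failure probability is $O(\mu^{-77}\sqrt{\log N/N})=O(N^{-1/10})$. ∎

For an ordered pair of slots $e=(t,t')$, let $z^e:=x_t-x_{t'}$. Call $S$ *nearly tied* at $x$ if, for some $e$, at least $n$ buildings $i\in\mathcal N$ satisfy $z^e_i>|z^e(S)|$. For fixed $x$, Lemma 1 shows that a sampled clique is nearly tied with probability at most $T^2q$.

**Lemma B.2.** With probability at least $1-2^{-N}$, at every $x$ fewer than $2d$ of the sampled cliques are nearly tied.

*Proof.* Suppose that the cliques in a set $\mathcal J$ of $2d$ indices are nearly tied at $x$, through pairs $e(j)$. For each pair $e$ that occurs, let $I_e$ index the $n$ largest entries of $z^e$, and let $\beta_e>0$ be the least of these entries. After scaling, $(x,\beta)$ solves the linear system

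$$z^e_i\ge\beta_e\ge1\quad(i\in I_e),\qquad |z^{e(j)}(S_j)|\le\beta_{e(j)}\quad(j\in\mathcal J),$$

which has at most $d$ unknowns. By the optimality conditions and Carathéodory's theorem for cones, its minimum-norm solution is determined by at most $d$ constraints. That solution is therefore unchanged when $\mathcal J$ is replaced by a suitable $\mathcal J_0\subset\mathcal J$ of size $d$.

Now fix $\mathcal J$, $\mathcal J_0$, $e(\cdot)$ and $(I_e)$. The minimum-norm solution of the reduced system, if it exists, depends only on $(S_j)_{j\in\mathcal J_0}$. By independence and Lemma 1, it satisfies the other $d$ clique constraints with probability at most $q^d$.

Since $m\le3d/\varepsilon$, we have $\binom m{2d}\le(5/\varepsilon)^{2d}$. A union bound gives failure probability at most

$$(5/\varepsilon)^{2d}\,4^d\,T^{4d}\,N^{nT^2}q^d\le N^{nT^2}\big(O(\mu^2)\big)^d\le2^{-N}.\qquad∎$$

Given $x$ with $V(x)=1$, let $B:=\{i:\|x^i\|_\infty>\theta\}$, so that $|B|\le T/\theta$. Let $y$ be $x$ with the loads of $B$ set to zero.

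**Lemma B.3.** $\bar P(x+hy)+\bar P(x-hy)-2\bar P(x)=O(\mu^2h)$.

*Proof.* Let $(p,S)$ be one sample. Let $t$ and $t'$ be peak slots of $S$ at $x+hy$ and $x-hy$, respectively, and put $z=x_t-x_{t'}$ and $u=y_t-y_{t'}$. The peak properties give

$$V(S,x+hy)+V(S,x-hy)-2V(S,x)\le h\,u(S),\qquad |z(S)|\le h\,u(S)\le h.$$

Let $\delta=\mu^4$. We claim that, for each fixed pair $(t,t')$, the event $\{u(S)>2\delta,\ |z(S)|\le h\}$ has probability $O(\mu^6)$. This bounds the second difference by $(h/a)(2\delta+O(T^2\mu^6))=O(\mu^2h)$, as required. To prove the claim, let $A:=\{i:|z_i|\ge h\}$.

**Case I** ($u(\mathcal N)\le\delta$): Given $p$, the sum $u(S)$ has mean at most $\delta$ and variance at most $\theta$. Chebyshev's inequality gives the bound $\theta/\delta^2=\mu^{11}$.

**Case II** ($|A|\ge n$): Lemma 1 gives the bound $q$.

**Case III** ($u(\mathcal N)>\delta$ and $|A|<n$): Here

$$\zeta:=z(\mathcal N\setminus A)=u(\mathcal N)-z(A\setminus B)+z(B\setminus A)\ge\delta-n\theta-hT/\theta\ge\delta/2.$$

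Given $p$, the variable $z(S\setminus A)-p\zeta$ has mean zero and variance at most $h$. Outside an event of probability $h^{1/3}$, the inequality $|z(S)|\le h$ thus forces $|z(S\cap A)+p\zeta|\le2h^{1/3}$. For each value of $S\cap A$, this confines $p$ to an interval of length at most $8h^{1/3}/\delta$.

The density of $p$ is at most two. Also $\sum_{A'\subseteq A}\sup_p\mathbb P(S_p\cap A=A')\le|A|+1\le n$, because each cardinality contributes at most one. The probability is therefore at most $h^{1/3}+16nh^{1/3}/\delta=O(\mu^6)$. ∎

*Proof of the upper bound.* Work on the events of Lemmas B.1 and B.2. By homogeneity, it suffices to treat an arbitrary $x$ with $V(x)=1$. Let $\tau_j$ be the first peak slot of $S_j$, and define

$$G:=\sum_jw_jy_{\tau_j}(S_j),\qquad \ell_j:=\sum_{i\in S_j\setminus B}\big(x^i_{\tau_j}-\Delta^i(S_j,x)\big),\qquad\Lambda:=\sum_jw_j\ell_j.$$

Then $R=\sum_{i\in B}R^i+G-\Lambda$. We compare each term with its mean at the fixed profile $x$.

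Since $R^i=P(x)-P(0;x^{-i})$, the first term deviates by at most $2|B|\mu^{74}=O(\mu^2)$.

For the second term, the definition of $\tau_j$ gives

$$\frac{P(x)-P(x-hy)}h\le G\le\frac{P(x+hy)-P(x)}h,$$

and the same holds for the means. Lemmas B.1 and B.3 give $|G-\bar G|=O(\mu^2)$.

For the third term, $0\le\ell_j\le V(S_j,y)\le1$. By (1), building $i$ contributes to $\ell_j$ only if $x^i_{\tau_j}-x^i_t>x_{\tau_j}(S_j)-x_t(S_j)$ for some $t$. So $\ell_j\le Tn\theta$ unless $S_j$ is nearly tied. It follows that

$$0\le\bar\Lambda\le(Tn\theta+T^2q)/a=O(\mu^2).$$

For a nearly tied clique, we use $w_j\ell_j\le1/m+w_j(V(S_j,y)-p_j)^+$. Given $p_j$, each $y_t(S_j)$ has mean at most $p_j$ and variance at most $\theta$, so $\bar H(y)\le\sqrt{T\theta}/a$. Lemmas B.1 and B.2 now give

$$0\le\Lambda\le Tn\theta/a+2d/m+H(y)\le2d/m+O(\mu^2).$$

Combining these estimates with (2) yields

$$|R(x)-1|\le\tfrac23\varepsilon(1+T/N)+2\varepsilon\mu+O(\mu^2)\le\varepsilon.\qquad∎$$

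### C. The Lower Bound in Theorem 2

Fix any $\varepsilon$-balanced design. In this appendix $p_j:=|S_j|/N$. The *mass* of clique $j$ is $\nu_j:=w_jp_j$, and $\nu(\mathcal J)$ is the total mass of a family $\mathcal J$. Profiles with one active building show that $|\bar w_i-1|\le\varepsilon$. Hence the total mass lies in $[1-\varepsilon,1+\varepsilon]$.

**Lemma C.1.** For $1\le k\le N$, the cliques with $p_j\le1/(2k)$ have mass at most $4\varepsilon+3/\sqrt k$.

*Proof.* Activate each building independently with probability $k/N$. Each active building puts a unit load in slot 1 or slot 2 by a fair coin. Then $\mathbb EV(x)\le(k+\sqrt k)/2$.

An active $i\in S_j$ has $\Delta^i=1$ when the other members put at least as much load in its slot as in the other one. This has probability at least $1/2$. If $p_j\le1/(2k)$, the probability is at least $3/4$, because no other member is active with probability at least $1/2$. With $\nu_0$ the mass in question, balance gives

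$$(1-\varepsilon)k/2+\nu_0k/4\le\mathbb ER(x)\le(1+\varepsilon)(k+\sqrt k)/2,$$

and the claim follows. ∎

Call a clique *small* if $p_j\le\varepsilon^2/2$. By Lemma C.1, small cliques have mass at most $7\varepsilon$. The other cliques have total weight $W\le2(1+\varepsilon)/\varepsilon^2\le\mu^{-2}$.

**Lemma C.2.** Let $I\subseteq\mathcal N$, let $k\ge1$ be an integer, and let $\mathcal A$ be a family of at most $k$ sets. There is $z\in[-1,1]^N$, supported on $I$, such that:

(i) $z(A)=0$ for all $A\in\mathcal A$;

(ii) $|z_i|=1$ for all but at most $2k$ indices $i\in I$;

(iii) $\sum_jw_jz(S_j)^2\le2|I|^2/k$.

*Proof.* The quadratic form in (iii) has trace $\sum_{i\in I}\bar w_i\le2|I|$ on $\mathbb R^I$. It is thus at most $(2|I|/k)\|z\|_2^2$ on the orthogonal complement of its $k$ leading eigenvectors. Intersect $[-1,1]^I$ with this complement and with the equations (i). The resulting polytope contains zero and is cut out of the cube by at most $2k$ equations. Any of its vertices satisfies (i)–(iii). ∎

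The next lemma shows that a balanced design cannot be concentrated near a few sets. Let $M=\lceil\mu^{-6}\rceil$ and $\rho=\mu^{14}$. A *ball* is a family $\{S:|S\triangle A|\le\rho N\}$ with center $A\subseteq\mathcal N$.

**Lemma C.3.** The cliques that are not small and lie in a given union of $M$ balls have mass at most $10\varepsilon$.

*Proof.* Let $\mathcal J$ index these cliques. Choose a uniformly random set $I$ of $n=\lceil\mu^{-10}\rceil$ buildings, and apply Lemma C.2 to $I$ and the centers, with $k=M$. Put $x^i=(1+z_i,1-z_i,0,\dots,0)$ for $i\in I$, and $x^i=0$ otherwise. Then $V(x)\ge n$, and

$$\Delta(S_j,x)\le|S_j\cap I|+|z(S_j)|.$$

For $j\in\mathcal J$, the clique agrees on $I$ with its center, except with probability at most $n\rho$. When it agrees, slots 1 and 2 are both peak slots, and (1) gives $\Delta(S_j,x)\le2M$.

Use $|z(S_j)|\le|S_j\cap I|$ for the small cliques, and Cauchy–Schwarz with (iii) for the others. Taking expectations gives

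$$(1-\varepsilon)n\le n\big(1+8\varepsilon-\nu(\mathcal J)\big)+W(n^2\rho+2M)+n\sqrt{2W/M}.$$

The last two terms are $O(\mu^2n)$, which proves the lemma. ∎

*Proof of the lower bound.* Let $L=\lfloor T/2\rfloor$ and $p_0=1/800$.

**Step 1 (a spread-out family).** By Lemma C.1, the cliques with $p_j>p_0$ have mass at least $0.85-5\varepsilon$. From these, remove $M$ balls in turn, each time one of largest remaining mass. By Lemma C.3, the remaining family $\mathcal G$ has mass at least $3/4$. Within $\mathcal G$, every ball has mass at most $10\varepsilon/M\le\mu^6$.

**Step 2 (ordering the family on a line).** Let $\beta=\mu^{-20}/N$. Independently for each $i$, let $g_i$ be uniform on $[0,1/\beta]$ with probability $\beta$, and zero otherwise. Set $\phi_j:=g(S_j)/|S_j|$ for $j\in\mathcal G$, and let $\omega=\mu^{26}$.

If $|S_j\triangle S_l|>\rho N$, the support of $g$ meets $S_j\triangle S_l$ except with probability at most $e^{-\mu^{-6}}\le\mu^6$. Given such a support, $\phi_j-\phi_l$ has density at most $\beta N$. So $\mathbb P(|\phi_j-\phi_l|\le\omega)\le3\mu^6$. Step 1 handles the remaining pairs, and we obtain

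$$\mathbb E\sum_{j,l\in\mathcal G}\nu_j\nu_l\,\mathbf 1\{|\phi_j-\phi_l|\le\omega\}=O(\mu^6).$$

Also $\mathbb Eg(\mathcal N)=N/2$. By Markov's inequality, we can fix $g$ such that $g(\mathcal N)\le2N$ and the double sum is $O(\mu^6)$. Then all $\phi_j$ lie in $[0,1600]$, and every interval of length $\omega$ carries mass $O(\mu^3)\le1/(8L)$.

Sweep the line from left to right. Collect cliques until their mass reaches $1/(2L)$, skip an interval of length $\omega$, and repeat. Each round uses mass at most $3/(4L)$. This produces groups $\mathcal G_1,\dots,\mathcal G_L$, each of mass at least $1/(2L)$. They are separated by cut points $\gamma_1<\dots<\gamma_{L-1}$ in $[0,1600]$, each at distance at least $\omega/2$ from all groups.

Let $k=\lfloor p_0N/4\rfloor$. Let $\mathcal J_s$ consist of the $k$ cliques of largest mass in $\mathcal G_s$, or of all of them if there are fewer. At least half of the groups have at most $2m/L$ members. Hence $\mathcal J:=\bigcup_s\mathcal J_s$ satisfies

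$$\nu(\mathcal J)\ge\tfrac14\min\{1,\ kL/(2m)\}.\tag{C.1}$$

**Step 3 (tying each group in its own pair of slots).** Apply Lemma C.2 to $I=\mathcal N$ and the cliques of $\mathcal J_s$ to obtain $z^s$. Define

$$b^s_i:=\mu^3\Big((s-1)g_i+\sum_{r=s}^{L-1}\gamma_r\Big),\qquad x^i_{2s-1}:=1+b^s_i+z^s_i,\qquad x^i_{2s}:=1+b^s_i-z^s_i.$$

If $T$ is odd, leave the last slot empty. Then $x\ge0$ and $V(x)\ge N$. Moreover, $0\le b^s_i\le e_i:=\mu^3T(g_i+1600)$, and $e(\mathcal N)=O(\mu^2N)$.

We have $b^{s+1}(S_j)-b^s(S_j)=\mu^3|S_j|(\phi_j-\gamma_s)$. So for $j\in\mathcal J_s$, the value $b^s(S_j)$ exceeds every other $b^r(S_j)$ by at least $\Gamma:=p_0\mu^{29}N/2$.

Let $Z_j:=\max_s|z^s(S_j)|$. Lemma C.2 gives $\sum_jw_jZ_j^2=O(TN)$, so the cliques with $Z_j>\Gamma$ have mass $O(TN/\Gamma^2)=O(\mu^2)$. Remove them from $\mathcal J$ to obtain $\mathcal J'$. For $j\in\mathcal J'\cap\mathcal J_s$, both $2s-1$ and $2s$ are peak slots. By (1),

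$$\Delta(S_j,x)\le e(S_j)+2k\le e(S_j)+|S_j|/2.$$

Every other clique satisfies $\Delta(S_j,x)\le|S_j|+e(S_j)+Z_j$. Use $Z_j\le|S_j|$ for the small cliques and Cauchy–Schwarz for the others. This gives

$$(1-\varepsilon)N\le R(x)\le(1+\varepsilon)\big(N+e(\mathcal N)\big)+7\varepsilon N+O(\sqrt{WTN})-\tfrac N2\nu(\mathcal J').$$

Therefore $\nu(\mathcal J)\le18\varepsilon+O(\mu^2)\le19\varepsilon$. For $\varepsilon<1/76$, comparison with (C.1) yields $m\ge kL/(152\varepsilon)\ge c_1NT/\varepsilon$. ∎

### D. Properties of the Perturbed Tariff

*Proof of Lemma 3.* Let $x^1(\xi)$ and $x^0(\xi)$ be the equilibria with and without the clique. Write $wV(S,x)=\max_t\langle v_t,x\rangle$, where $\langle v_t,x\rangle=wx_t(S)$. Put $b:=\|v_t\|_2/\sigma=w\sqrt{|S|}/\sigma$.

Let $\Omega_t$ be the set of $\xi$ for which $x^0(\xi)$ is unique and $t$ is the first peak slot of $S$ at $x^0(\xi)$. These sets partition the space up to a null set. For $\xi\in\Omega_t$, the function $wV(S,\cdot)-\langle v_t,\cdot\rangle$ is nonnegative and vanishes at $x^0(\xi)$. Hence $x^1(\xi-v_t)$ is unique and equals $x^0(\xi)$. The translates $\Omega_t-v_t$ are disjoint, because the first peak slot of $S$ at $x^1$ identifies $t$.

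Let $\varphi$ be the density of $\xi$. For every Borel set $E$,

$$\mathbb P(x^1\in E)\ge\sum_t\int_{\Omega_t\cap\{x^0\in E\}}\varphi(\xi-v_t)\,d\xi\ge\mathbb P(x^0\in E)-\mathbb E\max_t\Big(1-\frac{\varphi(\xi-v_t)}{\varphi(\xi)}\Big)^+.$$

Each ratio equals $\exp(bG_t-b^2/2)$ with $G_t$ standard normal. The last expectation is thus at most $b\sqrt{2\log(2T)}+b^2/2$. This proves the lemma for $b\le1$, and for $b>1$ the bound is trivial. ∎

*Proof of Theorem 3(i).* The perturbation contributes at most $\mathbb E\|\xi^i\|_\infty\le\sigma\sqrt{2\log(2T)}$, and the bias in (2) is at most $2a$. It remains to bound $\mathbb E|X(x_*)|$, where

$$X:=R^i-\bar R^i=\sum_jY_j,\qquad Y_j(x):=w_j\Delta^i(S_j,x)-\bar R^i(x)/m.$$

Each $Y_j(x)$ has mean zero at fixed $x$, and $|Y_j|\le U_j:=w_j\mathbf 1\{i\in S_j\}+1/m$. For $s>0$, let $\psi(u):=\operatorname{clip}(u/s)$. Pointwise,

$$|X|\le s+\psi(X)X\le s+\frac1s\sum_jU_j^2+\sum_j\psi(X-Y_j)Y_j.$$

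Let $x^{(j)}$ be the equilibrium without clique $j$. The sample $(p_j,S_j)$ is independent of $\xi$ and of the other samples, so $\psi(X-Y_j)Y_j$ has mean zero at $x^{(j)}$. Conditionally on the design, replacing $x_*$ by $x^{(j)}$ changes the mean of this term by at most $2U_j\eta_j$, where $\eta_j$ is the bound of Lemma 3. Thus

$$\mathbb E|X(x_*)|\le s+m\,\mathbb E[U_1^2]/s+2m\,\mathbb E[U_1\eta_1].$$

Direct integration gives $m\,\mathbb E[U_1^2]\le2(1+\log(1/a))/m$. Since $p_1N\ge1$, Jensen's inequality gives

$$\mathbb E\big[U_1w_1\sqrt{|S_1|}\ \big|\ p_1\big]\le w_1^2p_1\sqrt{1+p_1N}+\frac{w_1}m\sqrt{p_1N}\le\frac3{m^2}\sqrt{\frac N{p_1}}.$$

As $p^{-1/2}$ is integrable, $m\,\mathbb E[U_1\eta_1]=O(\sqrt{N\log T}/(\sigma m))$. Optimizing $s$ makes the other two terms $O(\sqrt{\log N/m})$. This is absorbed in the stated bound, because $\sigma+\sqrt N/(\sigma m)\ge2N^{1/4}/\sqrt m$. ∎

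*Proof of Theorem 3(ii).* Write $x^i=\frac12(1+z_i,1-z_i)$. Half of the buildings are *rigid*: $N/4$ have $z_i=1$ and $N/4$ have $z_i=-1$. The others are *flexible*, with $z_i\in[-1,1]$ and $Q^i=z_i^2/2$.

Take rigid buildings $i,i'$ of opposite types. For any coalition containing neither, one of the two would add a full unit to its peak. Owen's formula then gives $\mathrm{Sh}^i+\mathrm{Sh}^{i'}\ge\int_0^1(1-p)\,dp=1/2$ at every profile. A rigid building's perturbation payment has mean zero, and it pays nothing for a clique with $z(S_j)=0$. It therefore suffices to prove that, at the equilibrium $z$,

$$\mathbb E\sum_{j:\,z(S_j)\ne0}w_j|S_j|=o(N).\tag{D.1}$$

Let $\zeta_i:=(\xi^i_1-\xi^i_2)/2$. Up to a constant, the potential is

$$\sum_{i\text{ flexible}}\big(\tfrac12z_i^2+\zeta_iz_i\big)+\tfrac12\sum_jw_j|z(S_j)|.$$

The first sum is minimized by the profile $z^0$ with flexible entries $\operatorname{clip}(-\zeta_i)$. Strong convexity gives $\|z-z^0\|_2^2\le\sum_jw_j|z^0(S_j)|$. The rigid entries of $z^0$ sum to zero, and its flexible entries are independent and symmetric, so $\mathbb E[z^0(S_j)^2\mid p_j]\le p_jN$. Hence

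$$\mathbb E\|z-z^0\|_2^2\le2\sqrt N.\tag{D.2}$$

The optimality conditions provide $s\in\mathbb R^m$ such that $z_i=\operatorname{clip}(-\zeta_i-\pi_i)$ for flexible $i$, where $\pi_i:=\sum_{j:\,i\in S_j}s_j$. Moreover, $|s_j|=w_j/2\ge1/(4m)$ whenever $z(S_j)\neq0$. Let $F$ be the set of flexible buildings with $|\zeta_i|\le1/2$. With probability tending to one, $|F|\ge N/5$. For $i\in F$, we have $|z_i-z_i^0|\ge\min\{|\pi_i|,1/2\}$.

Fix $\alpha\in(0,1/2)$. Let $\mathcal J_\alpha:=\{j:\alpha\le p_j\le1-\alpha\}$ and $\|s\|_\alpha^2:=\sum_{j\in\mathcal J_\alpha}s_j^2$. Condition on $\zeta$ and on the $p_j$, so that the membership vectors $(\mathbf 1\{i\in S_j\})_j$, $i\in F$, are i.i.d.

For a fixed vector $s$, the part of $\pi_i$ coming from $\mathcal J_\alpha$ has variance at least $\frac\alpha2\|s\|_\alpha^2$ and fourth central moment at most $3\|s\|_\alpha^4$. Apply the Paley–Zygmund inequality conditionally on the other part. It gives $\kappa>0$, depending only on $\alpha$, with $\mathbb P(\pi_i^2\ge\kappa\|s\|_\alpha^2)\ge\kappa$.

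These events are complements of slabs in $\mathbb R^m$, a class of VC dimension $O(m)=o(N)$. By the Vapnik–Chervonenkis theorem, with probability tending to one, their frequency in $F$ is at least $\kappa/2$ simultaneously for all $s$. On this event,

$$\|z-z^0\|_2^2\ge\frac{\kappa N}{10}\min\{\kappa\|s\|_\alpha^2,\ 1/4\}.$$

By (D.2), $\sqrt N\|s\|_\alpha^2$ is bounded in probability. The number of $j\in\mathcal J_\alpha$ with $z(S_j)\ne0$, divided by $m$, is at most $16m\|s\|_\alpha^2$. Since $m=o(\sqrt N)$, this fraction tends to zero in probability, and hence in mean.

Each $j\in\mathcal J_\alpha$ has $w_j|S_j|\le N/(\alpha m)$, so these cliques contribute $o(N)$ to (D.1). The cliques outside $\mathcal J_\alpha$ contribute at most $2\alpha N$. Letting $\alpha\downarrow0$ proves (D.1). ∎
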